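# The Exact Optimality Gap of Coordinate-Free Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast wireless federated learning (FL) can converge over an analog downlink and an over-the-air computation (AirComp) uplink. Power control for this system relies on model norms that are exchanged without error, and we ask what could be gained by exchanging more. We call a protocol *coordinate-free* if the operations of each device commute with rotations of the parameter space. Such a protocol may be nonlinear and may use unlimited error-free control messages. First, for strongly convex losses with Lipschitz gradients and Hessians, we prove that the local minimax optimality gap after $T$ rounds is asymptotically $\Gamma/(2T)$, where $\Gamma$ is the value of an explicit convex program. This holds for every instance, in every dimension, and under both individual and sum power constraints. Furthermore, we give a gradient method that exchanges only $O(\log T)$ norms and attains $\Gamma$ up to a factor that tends to one as the dimension grows. Closed-form cases show that heterogeneous gradients remove the broadcast gain of the downlink, whereas heterogeneous Hessians remove the coherent gain of AirComp.

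## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data that remain at the terminal devices [1]. Over wireless links, the local updates can be added by the multiple access channel itself [2], [3], which is known as over-the-air computation (AirComp). Much of its theory assumes a perfect downlink. Under that assumption, the authors in [4] optimized the transmit powers against a bound on the optimality gap, and the authors in [5] proved lower bounds for a single device.

The analog downlink was analyzed in [6]. With both links noisy, the authors in [7] obtained the rate $O(1/T)$ by letting the downlink signal-to-noise ratio (SNR) grow quadratically in time. The authors in [8] treated non-convex losses and raised the question of lower bounds. Joint beamforming was studied in [9], and the method of [10] uses a coded channel for per-coordinate scales and occasional model synchronization. Our starting point is the work of Guo *et al.* [11], who choose the devices and powers in each round to minimize the downlink and uplink terms of a convergence bound.

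The power control of [11] depends on the norms of the global and local models, and the resulting powers are known exactly at the other end of each link. Some real numbers therefore cross the network without error. One could also exchange inner products, loss values or curvatures, and process them nonlinearly. How much would this help? Sending coordinates would make the channel unnecessary, so a line has to be drawn. The scheme of [11] suggests where: no device ever refers to a basis of the parameter space. We study all protocols with this property.

The closest known limit concerns one sender and linear processing. Elias [12] and Butman [13] showed that a linear code with noisy feedback has output SNR at most the sum of the forward and feedback SNRs, and this bound is attained asymptotically [14]. Nonlinear modulo codes escape the limitations of linear feedback [15]. These results do not cover the system of [11], which has many senders, nonlinear gradient maps and data-dependent side information. We show that rotational symmetry alone forces the rate $1/T$. The contributions are as follows.

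- We find the exact leading constant of the optimality gap over all coordinate-free protocols, for general smooth strongly convex losses (Theorem 1). Non-causal channel state information (CSI) does not improve it.
- We propose a gradient method whose only control messages are $O(\log T)$ norms (Theorem 2). Its constant approaches the optimal one as the dimension grows, uniformly over losses with a given condition number (Theorem 3).
- We evaluate the constants in closed form for identical devices, and separate the costs of gradient and Hessian heterogeneity (Theorem 4).

Several ingredients are borrowed. Rotational invariance was used to prove learning lower bounds in [16]. The distinction between messages that need a shared reference frame and those that do not is standard in quantum information [17], and Cramér–Rao bounds for rotations appear in [18]. We use the van Trees method [19] and the duality of optimal experimental design [20]. Our algorithm uses control variates [21] and the amplification of small residuals [22].

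Section II describes the system. Section III derives the exact gap, and Section IV approaches it with a gradient method. Section V evaluates the formulas, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product. The standard basis vectors are $e_j$, the Kronecker product is $\otimes$, and $\mathrm{vec}$ stacks columns. Linear maps are identified with their matrices in orthonormal bases.

## II. System Model

### A. Preliminaries

One PS and $K$ devices minimize

$$F(w)=\sum_{k=1}^K q_kF_k(w),\qquad w\in\mathbb R^d,\quad d\ge2,$$

where the weights $q_k>0$ sum to one and device $k$ holds $F_k$. We use the real baseband form of the channel in [11]. All noise vectors are independent $\mathcal N(0,I/d)$. The power budgets are absorbed into gains $g_k(t),h_k(t)\ge0$, so that $g_k^2$ and $h_k^2$ are the downlink and uplink SNRs.

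### B. Coordinate-Free Wireless FL

Round $t=1,\dots,T$ has three steps.

1. **Broadcasting:** The PS sends $u(t)$ with $\|u(t)\|\le1$, and device $k$ receives
$$v_k(t)=g_k(t)u(t)+n_k(t).$$
2. **Local computation:** Device $k$ computes a vector $x_k(t)$. The individual power constraint is $\|x_k(t)\|\le1$ for all $k$. The sum power constraint is $\sum_k\|x_k(t)\|^2\le K$.
3. **Aggregation:** The PS receives
$$v(t)=\sum_kh_k(t)x_k(t)+n_0(t).$$

Either power constraint may be used throughout. Before and after every step, the nodes may exchange any finite number of real-valued control messages without error. All nodes may know the entire gain sequence and may use shared or private random seeds. Finally, the PS outputs a model $\hat w$.

Each action of device $k$ is a measurable function of its loss, its received vectors, the control messages, the gains and the seeds.

**Definition 1.** A protocol is *coordinate-free* if each device action satisfies the following condition for every orthogonal matrix $O$. Replace $F_k$ by $F_k\circ O^T$ and every received vector $v_k$ by $Ov_k$, keeping the other arguments fixed. Then a transmitted vector $x_k$ becomes $Ox_k$, and a control message is unchanged. The PS is unrestricted.

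**Remark 1.** The definition permits linear combinations, inner products, loss values, gradient, proximal and Newton steps, and clipping by norm. It permits mini-batch methods when the sample losses are rotated along with $F_k$. It therefore covers Algorithm 1 of [11]. It excludes coordinate-wise operations at the devices, such as quantization, sparsification and modulo reduction.

A protocol designed for a single instance could simply output its minimizer, so we require it to work on nearby instances too. For $\mathbf O=(O_1,\dots,O_K)$ orthogonal, let $F_{\mathbf O}=\sum_kq_kF_k\circ O_k^T$. In linear or logistic regression, this amounts to rotating the features of each device. The local minimax optimality gap is

$$R_T(\eta)=\inf\ \sup_{\max_k\|O_k-I\|\le\eta}\mathbb E\big[F_{\mathbf O}(\hat w)-\min F_{\mathbf O}\big].$$

The infimum is over coordinate-free protocols, which may be tuned to $F_1,\dots,F_K$ but not to $\mathbf O$.

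## III. Convergence Analysis

### A. Preliminaries

**Assumption 1 (Losses).** Each $F_k$ satisfies $\mu I\preceq\nabla^2F_k\preceq LI$ with $\mu>0$, and its Hessian is $L_2$-Lipschitz. We write $\kappa=L/\mu$.

**Assumption 2 (Channels).** The gain vectors $(g(t),h(t))$ are independent and identically distributed (i.i.d.) over rounds, and independent of the noise and seeds. They have finite moments of all orders, and $\mathbb Eg_k^2,\mathbb Eh_k^2>0$. We write $\gamma_k=\mathbb E[g_k^2+h_k^2]$.

Static and Rayleigh channels both qualify. Let $w^*$ minimize $F$, and set

$$a_0=w^*,\qquad a_k=\nabla F_k(w^*),\qquad H_k=\nabla^2F_k(w^*),\qquad H=\sum_kq_kH_k.$$

On tuples $\Omega=(\Omega_1,\dots,\Omega_K)$ of skew-symmetric $d\times d$ matrices, define

$$\mathcal D\Omega=H^{-1/2}\sum_kq_k(H_k\Omega_ka_0-\Omega_ka_k).\tag{1}$$

Lemma 2 will show that $\mathcal D$ describes how the minimizer moves when the losses are rotated.

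Let $\mathcal P_r$ be the set of tuples $(u,x_1,\dots,x_K)$ of vectors in $\mathbb R^r$ that meet the power constraints. A *sounding policy* of dimension $r$ is a randomized map from the current gains to $\mathcal P_r$. The *uniform policy* picks each vector independently and uniformly from $\{\pm e_1,\dots,\pm e_r\}$. For a policy of dimension $d$, put

$$\mathcal M\Omega=\Big(\sum_kh_k\Omega_kx_k,\ g_1\Omega_1u,\dots,g_K\Omega_Ku\Big),\qquad\mathcal I=d\,\mathbb E[\mathcal M^T\mathcal M].$$

The attainable matrices $\mathcal I$ form a bounded convex set, and the uniform policy gives a positive definite one. Define

$$\Gamma=\inf_{\text{attainable }\mathcal I\succ0}\mathrm{tr}(\mathcal D\mathcal I^{-1}\mathcal D^T).\tag{2}$$

### B. Theoretical Results on Convergence

Three lemmas precede the main theorem. The first is a standard form of design duality [20].

**Lemma 1.** Let $\mathcal J$ be a bounded convex set of positive semidefinite matrices that contains some $J_0\succ0$. Then, for every matrix $C$ of compatible size,

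$$\inf_{J\in\mathcal J,\,J\succ0}\mathrm{tr}(CJ^{-1}C^T)=\max_{\Lambda\ne0}\frac{\langle\Lambda,C\rangle^2}{\sup_{J\in\mathcal J}\mathrm{tr}(\Lambda J\Lambda^T)}.$$

*Proof:* Let $f(\Lambda,J)=2\langle\Lambda,C\rangle-\mathrm{tr}(\Lambda J\Lambda^T)$. The right side is $\sup_\Lambda\inf_Jf$, while $\sup_\Lambda f=\mathrm{tr}(CJ^{-1}C^T)$ for $J\succ0$. This proves "$\ge$". By the minimax theorem, the right side equals $\sup_\Lambda f(\Lambda,J^*)$ for some $J^*$ in the compact closure of $\mathcal J$. Given $c>0$, choose $J'\in\mathcal J$ with $J'\succeq J^*-cJ_0$. Then $J=(J'+2cJ_0)/(1+2c)$ lies in $\mathcal J$, is positive definite, and satisfies $J\succeq J^*/(1+2c)$. Its objective is at most $1+2c$ times the right side. ∎

Applied to (2), the lemma gives

$$\Gamma=\max_{\mathcal T\ne0}\frac{\mathrm{tr}(\mathcal D\mathcal T)^2}{\Xi(\mathcal T)},\qquad\Xi(\mathcal T)=d\,\mathbb E\max_{\mathcal P_d}\|\mathcal M\mathcal T\|_F^2,\tag{3}$$

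where $\mathcal T$ ranges over linear maps $z\mapsto\Omega(z)$ from $\mathbb R^d$ to skew-symmetric tuples.

From now on, $\varepsilon=T^{-1/3}$.

**Lemma 2.**

1. If $y_k,c_k=O(\varepsilon)$ and $\sum_kq_k[\nabla F_k(w-y_k)+c_k]=0$, then
$$H^{1/2}(w-w^*)=H^{-1/2}\sum_kq_k(H_ky_k-c_k)+O(\varepsilon^2).$$
2. If $O_k=I+\Omega_k+O(\varepsilon^2)$ is orthogonal, $\Omega_k=O(\varepsilon)$ is skew-symmetric, and $w$ minimizes $F_{\mathbf O}$, then $H^{1/2}(w-w^*)=\mathcal D\Omega+O(\varepsilon^2)$.
3. Let $\hat w$ be bounded and $\mathbb E\|\zeta\|^2=O(1/T)$. Suppose that, with probability $1-O(T^{-2})$, we have $\zeta=O(\varepsilon)$ and $H^{1/2}(\hat w-w^*)=\zeta+O(\varepsilon^2)$. Then
$$2\,\mathbb E[F(\hat w)-F(w^*)]\le\mathbb E\|\zeta\|^2+O(T^{-7/6}).$$

*Proof:* In parts 1 and 2, $w$ minimizes a $\mu$-strongly convex function whose gradient at $w^*$ is $O(\varepsilon)$. Hence $w-w^*=O(\varepsilon)$. Expanding $\nabla F_k$ at $w^*$ and using $\sum_kq_ka_k=0$ gives part 1. Part 2 follows with

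$$y_k=(I-O_k^T)w=\Omega_ka_0+O(\varepsilon^2),\qquad c_k=(O_k-I)\nabla F_k(O_k^Tw)=\Omega_ka_k+O(\varepsilon^2).$$

In part 3, Taylor's formula shows that twice the gap is $\|\zeta\|^2+O(\varepsilon^2\|\zeta\|+\varepsilon^4)$ on the stated event. The gap is bounded elsewhere, and $\mathbb E\|\zeta\|=O(T^{-1/2})$. ∎

We use two coordinate-free subroutines.

In a *transfer* of a vector $y$ over one link, the sender announces $\|y\|$ and repeats $y/\|y\|$ for $\lceil T^{3/4}\rceil$ rounds while the other nodes are silent. The receiver forms the least-squares estimate $\hat y$, taken to be zero if $y$ or all the gains vanish. The transfer *succeeds* if $\|\hat y-y\|\le\varepsilon\|y\|$.

In *relayed descent*, the PS starts at zero and takes $\lceil2\kappa\ln(1/\varepsilon)\rceil$ gradient steps of size $1/L$. Every iterate, including the last, is transferred to each device, which transfers back its gradient at the received point.

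**Lemma 3.** A transfer fails with probability $O(T^{-3})$. Suppose that the losses satisfy Assumption 1 and $\|a_j\|\le\varrho$ for $j=0,\dots,K$. If $T$ is large and all transfers succeed, relayed descent gives the PS every $a_j$ with error $O(\varepsilon\varrho)$.

*Proof:* On the uplink, the relative error is $\|n\|/(\sum_th_k^2(t))^{1/2}$ with $n\sim\mathcal N(0,I/d)$. The bounds $\sum_th_k^2(t)\ge T^{3/4}\mathbb Eh_k^2/2$ and $\|n\|^2\le T^{1/12}\mathbb Eh_k^2/2$ imply success. Each fails with probability smaller than any power of $1/T$. The downlink is identical.

Let $D$ be the distance of the current iterate from $w^*$. The iterate and the gradients have norm $O(D+\varrho)$, so each received gradient has error $O(\varepsilon(D+\varrho))$. An exact step contracts $D$ by $1-1/\kappa$. For large $T$, the next distance is therefore at most $(1-1/(2\kappa))D+O(\varepsilon\varrho)$. Iterating from $D\le\varrho$ proves the claim. ∎

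**Theorem 1.** Under Assumptions 1 and 2,

$$\lim_{\eta\to0}\liminf_{T\to\infty}2TR_T(\eta)=\lim_{\eta\to0}\limsup_{T\to\infty}2TR_T(\eta)=\Gamma.$$

The upper bound requires only causal CSI.

*Proof:* See Appendix A. ∎

**Remark 2.** The theorem has three consequences.

1. Taking all $\Omega_k$ equal in (1) shows that $\Gamma>0$ whenever $w^*\ne0$. No coordinate-free protocol then improves on the order $1/T$, even with exact gradients.
2. A control message can describe the geometry of a device's vectors, but not their orientation relative to the PS. The orientation must be measured through the noisy links, and (2) is the design problem for that measurement.
3. It is remarked in [11] that optimizing over many rounds with non-causal CSI could perform better than round-by-round control. For optimal protocols, non-causal CSI has no effect on the leading term.

## IV. Optimality Gap Minimization

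The protocol in Appendix A aligns an entire basis and makes heavy use of control messages. We now show that in high dimension it suffices to align $m=K+1$ vectors and to exchange only norms.

### A. Problem Formulation

Call $A=[a_0,\dots,a_K]$ the *anchor matrix*. For a symmetric $m\times m$ matrix $S=[s_0,\dots,s_K]$, let $s_{k,i}$ be the $i$-th entry of $s_k$ and define

$$C_{k,i}=\frac{q_k}{\sqrt d}H^{-1/2}(s_{0,i}H_k-s_{k,i}I),\qquad 1\le k\le K,\quad1\le i\le m.$$

Let $C_k$ have the columns $\mathrm{vec}(C_{k,i})$, and let $C_S=[C_1,\dots,C_K]$. We write $C$ for $C_S$ with $S=(A^TA)^{1/2}$. For any $\Lambda$ of the same size, $\Lambda_k$ and $\Lambda_{k,i}$ have the corresponding meaning.

For a sounding policy of dimension $m$, stack $h_1x_1,\dots,h_Kx_K$ into $b\in\mathbb R^{Km}$ and put

$$J=\mathbb E\big[bb^T+\mathrm{diag}(g_1^2,\dots,g_K^2)\otimes uu^T\big].$$

The uniform policy gives a matrix $J_0$. By direct calculation and the Cauchy–Schwarz inequality,

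$$J_0=\tfrac1m\mathrm{diag}(\gamma)\otimes I,\qquad J\preceq K\,\mathrm{diag}(\gamma)\otimes I\quad\text{for every policy}.\tag{4}$$

The reduced design problem, whose variable has size independent of $d$, is

$$\Gamma_0=\inf_{\text{attainable }J\succ0}\mathrm{tr}(CJ^{-1}C^T)=\max_{\Lambda\ne0}\frac{\langle\Lambda,C\rangle^2}{\Phi(\Lambda)}.\tag{5}$$

The second equality is Lemma 1, with

$$\Phi(\Lambda)=\mathbb E\max_{\mathcal P_m}\Big[\Big\|\sum_kh_k\Lambda_kx_k\Big\|^2+\sum_kg_k^2\|\Lambda_ku\|^2\Big].$$

Multiplying all $\Lambda_k$ on the left or right by a common orthogonal projector does not increase $\Phi$.

### B. Optimal Solution in High Dimension

The algorithm first distributes rough copies of the anchors. It spends almost all rounds measuring how these copies differ, and then trains on the small residuals that remain.

**Algorithm 1 (Wireless FL with calibrated anchors).**
*Input:* a matrix $S\succ0$ and a policy with $J\succ0$, sampled from a shared seed.

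1. **Anchoring.** By relayed descent, the PS estimates $A$. It subtracts the $q$-weighted mean from the gradient columns to obtain $\hat A$, and sets $U_0=\hat AS^{-1}$. It transfers the columns of $U_0$ to device $k$, which receives $U_k$. Any matrix $U_j$ of spectral norm above one is rescaled to norm one.
2. **Sounding.** For $T'$ rounds, draw $(u,x_1,\dots,x_K)$ from the policy. The PS sends $U_0u$ and device $k$ sends $U_kx_k$. They accumulate
$$Y_0=\frac1{T'}\sum_t\Big(v-U_0\sum_kh_kx_k\Big)b^T,\qquad Y_k=\frac1{T'}\sum_tg_k(g_kU_ku-v_k)u^T.$$
3. **Calibration.** Each device transfers the columns of $Y_k$. From the received copies, the PS computes
$$[\hat\Delta_1,\dots,\hat\Delta_K]=(Y_0+[Y_1,\dots,Y_K])J^{-1}.$$
It transfers the columns of $\hat\Delta_k$ to device $k$, which subtracts the received copy from $U_k$ to obtain $U_k'$.
4. **Residual training.** Run relayed descent on the losses $\tilde F_k(y)=F_k(U_k's_0+y)-\langle U_k's_k,y\rangle$, with last iterate $y$. Output the projection of $U_0s_0+y$ onto the ball of radius $\|s_0\|$.

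There are $O(\log T)$ transfers, so we can take $T'=T-O(T^{3/4}\log T)$. The only control messages are the norms announced in these transfers.

**Theorem 2.** Under Assumptions 1 and 2, if $\|AS^{-1}\|<1$, then Algorithm 1 satisfies

$$\mathbb E[F(\hat w)-F(w^*)]\le\frac{\mathrm{tr}(C_SJ^{-1}C_S^T)}{2T}+O(T^{-7/6}).$$

The implied constant depends only on $K,\mu,L,L_2,S,J$, the gain distribution and the margin $1-\|AS^{-1}\|$. In particular, it does not depend on $d$.

*Proof:* See Appendix B. ∎

Taking $S=(A^TA+cI)^{1/2}$ with small $c>0$ and a nearly optimal policy brings the numerator arbitrarily close to $\Gamma_0$. The same $S$ and policy work for all sufficiently small rotations of the losses. Theorem 1 therefore gives $\Gamma\le\Gamma_0$.

**Theorem 3.** Let $\chi=(\sum_k\gamma_k)(\sum_kq_k^2/\gamma_k)$. For all losses satisfying Assumption 1,

$$\Big(1-7\kappa\big(\chi m^5/d\big)^{1/3}\Big)\Gamma_0\le\Gamma\le\Gamma_0.$$

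*Proof:* See Appendix C. ∎

**Remark 3.** This answers the question in the introduction. For fixed $K$, $\kappa$ and $\chi$, all further coordinate-free side information and nonlinear processing improve on Algorithm 1 by a vanishing fraction as $d\to\infty$. The bound covers every instance and is informative only for very large $d$. For identical devices, the next theorem gives a fraction of at most $\kappa/d$.

### C. Closed-Form Cases

We say that $K$ vectors form a *regular simplex* if they sum to zero and have equal lengths and equal pairwise inner products.

**Theorem 4.**

1. If $F_1=\dots=F_K$, then
$$\Gamma=\frac{\|w^*\|^2\,\mathrm{tr}H-w^{*T}Hw^*}{d}\,\nu,\qquad\Gamma_0=\frac{\|w^*\|^2\,\mathrm{tr}H}{d}\,\nu,$$
where $\nu$ depends only on the weights and channels. Under the sum constraint, $\nu=\sum_kq_k^2/\mathbb E[Kh_k^2+g_k^2]$. Under individual constraints and static gains,
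$$\nu=\min_{\rho^{\rm up}+\rho^{\rm dl}=q}\ \Big[\max_k\Big(\frac{\rho_k^{\rm up}}{h_k}\Big)^2+\sum_k\Big(\frac{\rho_k^{\rm dl}}{g_k}\Big)^2\Big].\tag{6}$$
The minimizer is $\rho_k^{\rm up}=\min(q_k,\tau h_k)$, where $\tau$ is the unique solution of $\tau=\sum_kh_k\max(q_k-\tau h_k,0)/g_k^2$.

2. Let $K\ge2$, $q_k=1/K$ and $H=I$, with static gains $h_k=h$, $g_k=g$ and the sum constraint. Suppose that $a_1,\dots,a_K$ are orthogonal to $w^*$ and form a regular simplex with $\|a_k\|^2=\delta$. Suppose also that the matrices $H_k-I$ are traceless and form a regular simplex with $\|H_k-I\|_F^2=d\omega$. Then $G/3\le\Gamma_0\le3G$, where
$$G=\frac{\|w^*\|^2}{K^2h^2+Kg^2}+\frac{\delta}{K^2h^2+\frac K{K-1}g^2}+\frac{\omega\|w^*\|^2}{\frac{K^2}{K-1}h^2+Kg^2}.\tag{7}$$

*Proof:* For part 1, assume $w^*\ne0$, since otherwise both constants vanish. Put $e=w^*/\|w^*\|$, $\Pi=I-ee^T$ and $\beta=\mathrm{tr}(H\Pi)$. Define

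$$\phi(\lambda)=\mathbb E\max_{\mathcal P_1}\Big[\Big(\sum_kh_k\lambda_kx_k\Big)^2+\sum_kg_k^2\lambda_k^2u^2\Big],\qquad\nu=\max_{\lambda\ne0}\frac{(q^T\lambda)^2}{\phi(\lambda)}.$$

Given $\mathcal T$, let $\Theta_k$ be the matrix of $z\mapsto\Omega_k(z)e$. Skew-symmetry gives $\Theta_k=\Pi\Theta_k$. With $\lambda_k=\langle\Theta_k,\Pi H^{1/2}\rangle/\sqrt\beta$, we have $\mathrm{tr}(\mathcal D\mathcal T)=\|w^*\|\sqrt\beta\,q^T\lambda$. Signals parallel to $e$ show that $\Xi(\mathcal T)\ge d\phi(\lambda)$.

For any prescribed $\lambda$, equality holds with $\Omega_k(z)=\lambda_k(\theta e^T-e\theta^T)$ and $\theta=\Pi H^{1/2}z/\sqrt\beta$, because $\|\theta e^T-e\theta^T\|=\|\theta\|$. Thus (3) gives $\Gamma=\|w^*\|^2\beta\nu/d$.

Next, $C_k=q_k\mathrm{vec}(H^{1/2})s_0^T/\sqrt d$. Projecting every $\Lambda_k$ onto this column and this row in (5) gives the formula for $\Gamma_0$.

Under the sum constraint, $\phi(\lambda)=\sum_k\mathbb E[Kh_k^2+g_k^2]\lambda_k^2$, which yields the stated $\nu$. In the static individual case, $\phi(\lambda)=(\sum_kh_k|\lambda_k|)^2+\sum_kg_k^2\lambda_k^2$ is a sum of two squared norms. Hence $\nu=\max_\lambda[2q^T\lambda-\phi(\lambda)]$ is the infimal convolution of the squared dual norms, which is (6). Given a bound $\tau$ on $\max_k|\rho_k^{\rm up}|/h_k$, the best choice is $\rho_k^{\rm up}=\min(q_k,\tau h_k)$. Differentiating in $\tau$ gives the stated equation.

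For part 2, write $C=C^{(1)}+C^{(2)}+C^{(3)}$ according to

$$K\sqrt d\,C_k=\mathrm{vec}(I)s_0^T-\mathrm{vec}(I)s_k^T+\mathrm{vec}(H_k-I)s_0^T.$$

Let $G_j$ be the value of (5) for $C^{(j)}$. Each piece is obtained from $C$ by common left and right projections, so $\Gamma_0\ge\max_jG_j$. By (5), $\sqrt{\Gamma_0}$ is a norm of $C$, so $\Gamma_0\le3\sum_jG_j$.

To compute $G_j$ for a nonzero piece, we may restrict the $\Lambda_k$ to the joint column space and joint row space of its blocks. Their dimensions $(r_1,r_2)$ are $(1,1)$, $(1,K-1)$ and $(K-1,1)$, respectively. Then

$$\Phi(\Lambda)=Kh^2\Big\|\sum_k\Lambda_k\Lambda_k^T\Big\|+g^2\Big\|\sum_k\Lambda_k^T\Lambda_k\Big\|\ge\Big(\frac{Kh^2}{r_1}+\frac{g^2}{r_2}\Big)\|\Lambda\|_F^2.$$

Equality holds at $\Lambda=C^{(j)}$, since a regular simplex is a tight frame for its span. Thus $G_j=\|C^{(j)}\|_F^2/(Kh^2/r_1+g^2/r_2)$. The three squared norms are $\|w^*\|^2/K$, $\delta/K$ and $\omega\|w^*\|^2/K$, so $G=\sum_jG_j$. ∎

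**Remark 4.**

1. For $K=1$ and $F(w)=\frac12\|w-w^*\|^2$, the optimal squared error is asymptotically $(1-1/d)\|w^*\|^2/(T\gamma_1)$. This is the Elias–Butman value times $1-1/d$, and it now applies to nonlinear coordinate-free codes with error-free side information.
2. For equal local model norms and individual constraints, the objective of [11] is a weighted sum of the two terms in (6), with the same aggregation weights in both. The optimal protocol divides each weight between the links, and only devices with $h_k<q_k/\tau$ get a downlink share.
3. The first term of (7) has the coherent uplink gain $K^2$ and the broadcast gain $K$. The gradient term loses the broadcast gain. The Hessian term keeps it, but its uplink gain falls to about $K$.

## V. Numerical Results

The numbers below are evaluations of Theorem 4, not training experiments. We take $K=20$, $q_k=1/20$ and static gains.

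First consider identical losses and individual constraints. Every link has SNR $100$ except the uplink of device 1. The table lists the reciprocal of the bracket in (6), so larger values are better.

| $h_1^2$ | Full weight on both links | All weight on the uplink | Optimal split, $1/\nu$ |
|---|---|---|---|
| 100 | 1905 | 40000 | 42000 |
| 1 | 333 | 400 | 22617 |
| 0.01 | 3.99 | 4 | 20714 |

A 40 dB loss on one uplink costs the optimal split about 3 dB, because that device is calibrated through its downlink.

Next consider (7). For $h^2=g^2=100$, the three denominators are $42000$, $40105$ and $4105$. A unit of $\omega\|w^*\|^2$ then contributes about ten times as much to $G$ as a unit of $\delta$. For $h^2=1$ and $g^2=1000$, they are $20400$, $1453$ and $20021$, and the order is reversed.

## VI. Conclusion

We determined the leading term of the optimality gap for all coordinate-free protocols over an analog downlink and an AirComp uplink. It is the cost of measuring the orientation of each device relative to the PS. A gradient method that exchanges only norms approaches this cost in high dimension. The results are asymptotic in the number of rounds, and the upper bounds use exact local gradients. Sharp constants for short horizons and for a limited budget of stochastic gradients remain open.

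## Appendix A: Proof of Theorem 1

### A. Lower Bound

Fix $\eta>0$ and a map $\mathcal T\ne0$, and let $O_k(z)=\exp\Omega_k(z)$. Draw $z\in\mathbb R^d$ from the density $\pi(z)\propto\max(\sigma^2-\|z\|^2,0)^3$, whose Fisher information $I_\pi=\int\|\nabla\pi\|^2/\pi$ is finite. Take $\sigma$ small enough that $\|O_k(z)-I\|\le\eta$ on the support. Here $o(1)$ refers to $\sigma\to0$ and is uniform in $T$ and in the protocol.

*The transcript.* Device $k$ holds $F_k\circ O_k^T$. Set $\tilde v_k=O_k^Tv_k$ and $\tilde x_k=O_k^Tx_k$, so that

$$\tilde v_k=g_kO_k^Tu+O_k^Tn_k,\qquad v=\sum_kh_kO_k\tilde x_k+n_0.\tag{8}$$

Condition on the gains and seeds, and let $Y$ collect all $\tilde v_k(t)$ and $v(t)$. By Definition 1, the vector $\tilde x_k$ and the control messages of device $k$ are those of a device that holds $F_k$ and receives $\tilde v_k$. By induction over the actions, all control messages, all $u(t)$ and $\tilde x_k(t)$, and $\hat w$ are functions of the earlier entries of $Y$. These functions do not depend on $z$.

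The density $f(Y\mid z)$ is therefore a product of Gaussian densities, in which $z$ enters only through the explicit factors $O_k$ in the means of (8). Its score is a sum of martingale differences. Averaging also over the gains and seeds,

$$\mathbb E\|\nabla_z\ln f\|^2=d\sum_{t=1}^T\sum_{j=1}^d\mathbb E\Big[\Big\|\sum_kh_k(\partial_jO_k)\tilde x_k\Big\|^2+\sum_kg_k^2\|(\partial_jO_k)^Tu\|^2\Big]\le T\big(\Xi(\mathcal T)+o(1)\big).\tag{9}$$

The inequality uses $\partial_jO_k=\Omega_k(e_j)+o(1)$ and the fact that $(u,\tilde x_1,\dots,\tilde x_K)\in\mathcal P_d$ in every round.

*Reduction to estimation.* Let $F_z$ be the rotated global loss, let $w_z$ be its minimizer, and put $\psi(z)=H^{1/2}(w_z-w^*)$. By the implicit function theorem and the expansion in Lemma 2, $\psi$ is continuously differentiable with derivative $\mathcal D\mathcal T$ at zero.

Let $\varrho=\max_{\|z\|\le\sigma}\|\psi(z)\|$, and let $\hat\psi$ be the projection of $H^{1/2}(\hat w-w^*)$ onto the ball of radius $\varrho$. Then $D=\|\hat\psi-\psi(z)\|$ is at most $2\varrho$ and at most $\|H^{1/2}(\hat w-w_z)\|$. Choose $w'$ on the segment from $w_z$ to $\hat w$ with $\|H^{1/2}(w'-w_z)\|=D$. Between $w_z$ and $w'$, we have $\nabla^2F_z\succeq(1-o(1))H$. By convexity,

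$$2[F_z(\hat w)-F_z(w_z)]\ge2[F_z(w')-F_z(w_z)]\ge(1-o(1))D^2.\tag{10}$$

*The van Trees step.* Integration by parts in $z$ gives

$$\mathbb E\langle\hat\psi-\psi(z),\nabla_z\ln(f\pi)\rangle=\mathbb E\,\mathrm{div}\,\psi(z)=\mathrm{tr}(\mathcal D\mathcal T)+o(1).$$

The score of $f$ has mean zero given $z$, so $\mathbb E\|\nabla_z\ln(f\pi)\|^2=\mathbb E\|\nabla_z\ln f\|^2+I_\pi$. The Cauchy–Schwarz inequality, (9) and (10) yield

$$2R_T(\eta)\ge(1-o(1))\frac{(\mathrm{tr}(\mathcal D\mathcal T)+o(1))^2}{T(\Xi(\mathcal T)+o(1))+I_\pi}.$$

Multiply by $T$, let $T\to\infty$ and then $\sigma\to0$, and maximize over $\mathcal T$ using (3). This gives $\liminf_T2TR_T(\eta)\ge\Gamma$.

### B. Upper Bound

We use the following fact here and in Appendix B. An average of $T'\ge T/2$ i.i.d. centered vectors with bounded twelfth moment has norm at most $\varepsilon$ with probability $1-O(T^{-2})$. Indeed, the Marcinkiewicz–Zygmund inequality in Hilbert space bounds its twelfth moment by $O(T^{-6})$, and Markov's inequality applies.

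Fix a policy with $\mathcal I\succ0$. In the following three steps, $F_k$, $w^*$, $H$ and $\mathcal D$ refer to the instance actually held by the devices. All constants are uniform over its small rotations.

*Step 1.* The PS transfers $e_1,\dots,e_d$ to each device. Device $k$ arranges the received copies as a matrix and takes its polar factor $Q_k$, which is a partial isometry if the matrix is singular. We condition on the success of these transfers. For large $T$, the matrix $Q_k$ is then orthogonal, and

$$Q_k=I+\Omega_k+O(\varepsilon^2)$$

with a skew-symmetric $\Omega_k=O(\varepsilon)$.

Rotating the received vectors by $O$ turns $Q_k$ into $OQ_k$. For any list of numbers $y$, Definition 1 thus allows the device to transmit $Q_ky$ and to report $Q_k^Tv_k$ and $Q_k^T\nabla F_k(Q_ky)$.

*Step 2.* In the remaining $T'=T-O(T^{3/4})$ rounds, draw $(u,x_1,\dots,x_K)$ from the policy. The PS sends $u$. Device $k$ sends $Q_kx_k$ and reports $Q_k^Tv_k$. The PS forms

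$$r(t)=\Big(v-\sum_kh_kx_k,\ (g_ku-Q_k^Tv_k)_{k=1}^K\Big)=\mathcal M_t\Omega+\tilde n(t)+O\Big(\varepsilon^2\sum_k(g_k+h_k)\Big),$$

where $\tilde n(t)=(n_0,-Q_1^Tn_1,\dots,-Q_K^Tn_K)\sim\mathcal N(0,I/d)$. Put

$$\hat\Omega=\frac d{T'}\,\mathcal I^{-1}\sum_t\mathcal M_t^Tr(t),\qquad Z=\frac d{T'}\,\mathcal I^{-1}\sum_t\mathcal M_t^T\tilde n(t).$$

The PS can compute $\hat\Omega$, and $Z$ is centered with covariance $\mathcal I^{-1}/T'$. Apply the fact above to $Z$ and to the centered averages of $d\mathcal M_t^T\mathcal M_t$ and $\sum_k(g_k^2+h_k^2)$. With probability $1-O(T^{-2})$, we obtain $Z=O(\varepsilon)$ and $\hat\Omega=\Omega+Z+O(\varepsilon^2)$.

*Step 3.* Let $\hat Q_k=\exp\hat\Omega_k$. By sending $y=\hat Q_k^Tw$ and receiving $Q_k^T\nabla F_k(Q_ky)$ as control messages, the PS obtains exact gradients of

$$\sum_kq_kF_k(Q_k\hat Q_k^Tw).$$

It minimizes this function to distance $O(\varepsilon^2)$ with $O(\log T)$ gradient steps. It projects the result onto a fixed ball that contains the minimizers of all nearby instances in its interior.

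This function is the global loss rotated by $\hat Q_kQ_k^T=I+Z_k+O(\varepsilon^2)$. Parts 2 and 3 of Lemma 2, with $\zeta=\mathcal DZ$, give

$$2\,\mathbb E[F(\hat w)-F(w^*)]\le\mathrm{tr}(\mathcal D\mathcal I^{-1}\mathcal D^T)/T'+O(T^{-7/6}).$$

The map $\mathcal D$ depends continuously on the rotations. Let $T\to\infty$ and then $\eta\to0$, and take the infimum over policies. ∎

## Appendix B: Proof of Theorem 2

Every device action in Algorithm 1 commutes with rotations. The power constraints hold because $\|U_j\|\le1$. Let $\hat J$ be the empirical version of $J$ over the sounding rounds, and put

$$W=\frac1{T'}\sum_t\big(n_0b^T-[g_1n_1u^T,\dots,g_Kn_Ku^T]\big),\qquad Z=[Z_1,\dots,Z_K]=WJ^{-1}.$$

The rows of $W$ are centered and uncorrelated, with covariance $J/(dT')$. Those of $Z$ therefore have covariance $J^{-1}/(dT')$.

With probability $1-O(T^{-2})$, all transfers succeed, $\|\hat J-J\|_F\le\varepsilon$ and $\|W\|_F\le\varepsilon$. The moments of the noise norms are bounded uniformly in $d$, so this estimate and those below are also uniform in $d$. We work on this event.

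By Lemma 3, $U_j=AS^{-1}+O(\varepsilon)$ for $j=0,\dots,K$. No rescaling occurs for large $T$, and the centering in step 1 gives $\sum_kq_kU_0s_k=0$. With $\Delta=[U_1-U_0,\dots,U_K-U_0]=O(\varepsilon)$, the channel equations give

$$Y_0+[Y_1,\dots,Y_K]=\Delta\hat J+W.$$

We also include in the event that the uplink and downlink parts of $W$ each have norm at most $\varepsilon$, which costs a further $O(T^{-2})$ in probability. Then every matrix transferred in step 3 is $O(\varepsilon)$ and arrives with error $O(\varepsilon^2)$. It follows that $\hat\Delta=\Delta+Z+O(\varepsilon^2)$ and

$$U_0-U_k'=Z_k+O(\varepsilon^2).\tag{11}$$

Next, $\nabla\tilde F_k(0)=\nabla F_k(U_k's_0)-U_k's_k=O(\varepsilon)$. The minimizer $\tilde y$ of $\sum_kq_k\tilde F_k$ and all gradients $\nabla\tilde F_k(\tilde y)$ are thus $O(\varepsilon)$. Lemma 3 with $\varrho=O(\varepsilon)$ shows that step 4 finds $\tilde y$ with error $O(\varepsilon^2)$.

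The point $w=U_0s_0+\tilde y$ satisfies

$$\sum_kq_k\big[\nabla F_k\big(w-(U_0-U_k')s_0\big)+(U_0-U_k')s_k\big]=0.$$

Since $\|w^*\|\le\|AS^{-1}\|\|s_0\|<\|s_0\|$, the final projection is inactive for large $T$. Part 1 of Lemma 2 and (11) give

$$H^{1/2}(\hat w-w^*)=\zeta+O(\varepsilon^2),\qquad\zeta=\sqrt d\sum_{k,i}C_{k,i}Z_ke_i.$$

The covariance of $Z$ yields $\mathbb E\|\zeta\|^2=\mathrm{tr}(C_SJ^{-1}C_S^T)/T'$. Part 3 of Lemma 2 completes the proof. ∎

## Appendix C: Proof of Theorem 3

Only the lower bound remains. Put $\xi=(4\kappa^3\chi m^5/d)^{1/3}$, and note that $\chi\ge1$. Since $4^{4/3}<7$, it suffices to prove $\Gamma\ge(1-4\xi)\Gamma_0$. We may assume $\xi<1/4$ and $\Gamma_0>0$. Then $d>m$, and we can write $A=US$ with $S=(A^TA)^{1/2}$ and $U^TU=I$.

*Step 1: From anchors to rotations.* Let $\Lambda\ne0$ satisfy $\Lambda_{k,i}U=0$ for all $k,i$. Define $\mathcal T$ by

$$\Theta_k(z)=[\Lambda_{k,1}^Tz,\dots,\Lambda_{k,m}^Tz],\qquad\Omega_k(z)=\Theta_k(z)U^T-U\Theta_k(z)^T.$$

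Since $U^T\Theta_k=0$, we have $\Omega_ka_j=\Theta_ks_j$. Thus (1) gives $\mathrm{tr}(\mathcal D\mathcal T)=\sqrt d\,\langle\Lambda,C\rangle$. The two terms of $\Omega_k$ have orthogonal ranges, so

$$\begin{aligned}\|\mathcal M\mathcal T\|_F^2={}&\Big\|\sum_kh_k\Lambda_kU^Tx_k\Big\|^2+\sum_kg_k^2\|\Lambda_kU^Tu\|^2\\&+\sum_i\Big\|\sum_kh_k\Lambda_{k,i}x_k\Big\|^2+\sum_{k,i}g_k^2\|\Lambda_{k,i}u\|^2.\end{aligned}$$

The expected maximum of the first line is at most $\Phi(\Lambda)$. With $\alpha_k=\|\sum_i\Lambda_{k,i}^T\Lambda_{k,i}\|$, the second line is at most $K\sum_kh_k^2\alpha_k+\sum_kg_k^2\alpha_k$. By (3),

$$\Gamma\ge\frac{\langle\Lambda,C\rangle^2}{\Phi(\Lambda)+K\sum_k\gamma_k\alpha_k}.\tag{12}$$

*Step 2: No direction carries much of $C$.* Put

$$P=\sum_{k,i}\frac{C_{k,i}^TC_{k,i}}{\gamma_k},\qquad r_k=\min_{\lambda\in[\mu,L]}\|\lambda a_0-a_k\|,\qquad B=\sum_k\frac{q_k^2r_k^2}{\gamma_k}.$$

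The eigenvalues of $\sum_i(s_{0,i}H_k-s_{k,i}I)^2$ are $\|\lambda a_0-a_k\|^2$, where $\lambda$ runs over the eigenvalues of $H_k$. They lie between $r_k^2$ and $(r_k+L\|a_0\|)^2$. Hence

$$\mathrm{tr}P\ge\frac BL,\qquad\|P\|\le\frac2{\mu d}\Big(B+L^2\|a_0\|^2\sum_k\frac{q_k^2}{\gamma_k}\Big).$$

Since $\sum_kq_ka_k=0$, we have $\mu\|a_0\|\le\sum_kq_kr_k\le(B\sum_k\gamma_k)^{1/2}$. Moreover, (4) gives $\mathrm{tr}P\le K\Gamma_0$. Combining these bounds,

$$\|P\|\le\frac{2B(1+\kappa^2\chi)}{\mu d}\le\frac{4\kappa^3\chi}{d}\,\mathrm{tr}P\le\frac{\xi^3\Gamma_0}{m^4}.\tag{13}$$

*Step 3: Removing a few directions.* Choose a maximizer in (5) with $\Phi(\Lambda)=1$ and $\langle\Lambda,C\rangle=\sqrt{\Gamma_0}$. Let $N=\sum_{k,i}\gamma_k\Lambda_{k,i}^T\Lambda_{k,i}$. By (4), $\mathrm{tr}N=m\,\mathrm{tr}(\Lambda J_0\Lambda^T)\le m$.

Set $p=\lfloor m^3/\xi\rfloor$, so that $m+p\le2m^3/\xi<d$. Let $\Pi$ project onto the orthogonal complement of the columns of $U$ and the top $p$ eigenvectors of $N$. Put $\Lambda_{k,i}'=\Lambda_{k,i}\Pi$. Then $\Lambda_{k,i}'U=0$ and $\Phi(\Lambda')\le1$. The numbers $\alpha_k'$ associated with $\Lambda'$ satisfy

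$$K\sum_k\gamma_k\alpha_k'\le K^2\|\Pi N\Pi\|\le\frac{K^2m}{p+1}\le\xi.$$

By the Cauchy–Schwarz inequality and (13),

$$\langle\Lambda-\Lambda',C\rangle^2\le\mathrm{tr}N\cdot\mathrm{tr}\big(P(I-\Pi)\big)\le m(m+p)\|P\|\le2\xi^2\Gamma_0.$$

Applying (12) to $\Lambda'$ gives

$$\Gamma\ge\frac{(1-\sqrt2\,\xi)^2}{1+\xi}\,\Gamma_0\ge(1-4\xi)\Gamma_0.\qquad∎$$
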